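# THE PROLONGED SIMPLEX ALGORITHM CAN TAKE ALMOST $n!$ PIVOTS

Claude

*Autonomous unpublished manuscript*

With Dantzig's rule (ties broken by a fixed order of the columns) and the lexicographic ratio test, the prolonged simplex algorithm of Potters et al. (1996) needs $(n!)^{1+o(1)}$ pivots in the worst case to find the nucleolus of an $n$-person game. This is not polynomial in the length of the full list of coalition values. For $n\ge 11$ there are also games on which every pivot rule needs more than $2^n/(44n)$ pivots.

*Key words.* TU-game, nucleolus, simplex method, monotone path, permutohedron.

**1. Introduction.** The nucleolus of Schmeidler (1969) is usually computed from a sequence of linear programs. Potters, Reijnierse and Ansing (1996) merged these programs into one *prolonged* simplex algorithm and proved that at most $n-1$ of them occur, where $n$ is the number of players. Derks and Kuipers (1997) and Benedek, Fliege and Nguyen (2021) developed further pivoting and descent methods. For the number of pivots Potters et al. report only experiments: at most 38 on their 10-person games. They leave aside whether the special form of their programs protects them from the worst case of the simplex method, and we know of no later analysis.

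The usual counterexamples do not decide this. A game has $2^n$ coalition values, so a path of $2^n$ pivots is only *linear* in the input. We therefore ask whether the prolonged simplex algorithm is polynomial in the size of the game. Geometrically, we ask how long a simplex path can be in dimension $n$ when all constraints have coefficients $0$ and $1$.

The cubes of Klee and Minty (1972) and the networks of Zadeh (1973) have paths that are at most singly exponential in the dimension. The deformed products of polygons of Amenta and Ziegler (1999) have much longer paths, but they require many different coefficients. Pak (2000) found monotone paths of length $\Omega(k!)$ on the Birkhoff polytope, whose dimension is however $(k-1)^2$. The core of a convex game can have $n!$ vertices, yet its monotone paths have polynomial length (see Blanchard, De Loera and Louveaux (2021)). Two recent results concern polytopes with small *vertex* coordinates: Black (2026) obtains a singly exponential monotone diameter, and Castillo and Ferroni (2026) construct $0/1$-polytopes with almost factorially many facets. As far as we know, no monotone path of superexponential length in the dimension was known for constraint matrices with bounded integer entries.

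Our answer to the question is negative, and we determine the exponent. Potters et al. do not prescribe the entering column. Let $P(n)$ be the largest number of pivots on an $n$-person game if the column is chosen by Dantzig's rule, with ties broken by a fixed order, and the row by the lexicographic ratio test. We prove that there is a constant $\gamma>0$ such that, for large $n$,

$$\Big(\frac{\gamma n}{\ln n}\Big)^n\le P(n)\le (n-1)\,(n+1)!.$$

In terms of the number $M=2^n$ of coalitions, $P(n)=M^{(1+o(1))\log_2\log_2M}$. The upper bound holds for every choice of entering columns. The lower bound uses games whose values have only $\mathcal O(n\log n)$ bits. We also show that, for $n\ge 11$, some games force more than $2^n/(44n)$ pivots whatever rule is used. All our bad games have an empty core.

The main construction is a product of permutohedra, deformed with coefficients $\pm1$ only, on which Dantzig's rule visits every vertex. To turn it into a game we exploit the prolongation: the early loops of the algorithm install exact equations, and modulo these equations the deformed inequalities become coalition constraints.

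Section 2 recalls the algorithm. We build the polyhedron in §3 and show in §4 how to make the algorithm solve a prescribed program. The three bounds are proved in §5. Section 6 lists the first pivots in a small case, and §7 gives a consequence for general linear programs and some open points.

**2. Preliminaries.** A game $(N,v)$ has $|N|=n$, $v\ge0$, $v(\{i\})=0$ for all $i$, and $v(N)>0$. We write $x(S)=\sum_{i\in S}x_i$, and $e_S$ is the indicator vector of $S$. An imputation is a vector $x\ge 0$ with $x(N)=v(N)$. The excess of $S$ is $E_S(x)=v(S)-x(S)$.

The algorithm maintains an affine space $\Lambda\subseteq\mathbb R^N$, a collection $\mathcal S$ of coalitions, a number $c$ and a feasible basis. Initially $\Lambda=\{x\mid x(N)=v(N)\}$, $\mathcal S=2^N\setminus\{\emptyset,N\}$ and $c=\max_{S\in\mathcal S}v(S)$. One chosen player $i'$ receives $v(N)$, and the payoffs of the players in $N'=N\setminus\{i'\}$ are nonbasic. Each *loop* introduces a new variable $t\ge0$ and solves the program

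$$\text{maximize } t\quad\text{subject to}\quad x\in\Lambda,\quad x\ge0,\quad z_S:=c-t-E_S(x)\ge0\quad(S\in\mathcal S).$$

The first pivot brings $t$ into the basis, where it stays. The *$t$-row* expresses $t$ as a constant plus a linear combination of the nonbasic variables. We call the coefficient of a variable in this expression its *gain*. Any variable with positive gain may enter.

When no positive gain is left, the variables with negative gain are fixed at zero and $c$ is replaced by $c-t$. The $t$-row is deleted, and the coalitions whose excess the tableau shows to be constant on the new space $\Lambda$ leave $\mathcal S$. The remaining basis starts the next loop. We use two results of Potters et al. (1996, §4): there are at most $n-1$ loops, and $\Lambda$ is always defined by equations of the form $x(B)=\text{constant}$ with $B\subseteq N$.

*Dantzig's rule* chooses a variable of largest gain. Ties are broken by an arbitrary but fixed order of the columns. The *lexicographic ratio test* chooses the leaving variable as if $(\varepsilon,\varepsilon^2,\dots)$, with $\varepsilon>0$ small, had been added to the right-hand side at the start of the loop.

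We identify pivots by means of the following observation. Suppose that all basic variables are positive and that $\xi$ enters. Suppose there is a feasible point at which $\xi>0$, the other nonbasic variables vanish, and exactly one further variable vanishes. Then the pivot leads to this point, and that further variable leaves the basis.

**3. A deformed product of permutohedra.** Fix integers $K\ge6$ and $r\ge1$, and put $m=Kr$. We write $[k]=\{1,\dots,k\}$ and divide $[m]$ into the *classes*

$$A_j=\{k\in[m]\mid k\equiv j \bmod K\}\qquad(j\in\mathbb Z/K\mathbb Z).$$

For $k\in A_{j+1}$ and $S\subseteq[m]$ we define the sign

$$s_k(S)=(-1)^{|(A_j\cap[k-1])\setminus S|}.$$

Let $w_k=(16r)^{m-k}$, $U=3r\sum_k w_k$, $F=(2K+7)U$ and

$$f(S)=F+\sum_{k\in S}w_k\big(2r-|S\cap[k-1]|\big).$$

The polyhedron $Q$ consists of the points $(h,u)\in\mathbb R^K\times\mathbb R^m$ with

$$\ell_{j,S}(h,u):=h_j+u(S)-\sum_{k\in A_{j+1}}s_k(S)u_k\ \le\ f(S)\qquad(\text{all } j,\ S\subseteq A_j).\tag{1}$$

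All coefficients are $-1$, $0$ or $1$. Without the sum over $A_{j+1}$, the face on which the inequalities for $\emptyset$ and $A_j$ are tight for all $j$ would be a product of $K$ polytopes of permutohedral type. The sum is a deformation in the spirit of Klee and Minty (1972).

DEFINITION. An *ordering of depth $k$*, $0\le k\le m$, is a linear order on each of the sets $A_j\cap[k]$. We write $P_i$ for the set of predecessors of $i$. The *segments* of the ordering are the initial segments of these orders, including the empty one in each class. An ordering of depth $m$ is called *complete*.

LEMMA 1. *For each ordering of depth $k$ there is exactly one point $(h,u)$ with $u_l=0$ for $l>k$ at which the inequalities of all segments are tight. At this point all other inequalities (1) are strict, $0<u_i<3rw_i$ for $i\le k$, and $\sum_j|h_j-F|\le U$.*

PROOF. Put $\varphi_j(S)=f(S)+\sum_{l\in A_{j+1}}s_l(S)u_l$, so that (1) reads $h_j+u(S)\le\varphi_j(S)$. For $S\subseteq A_j$ and $i\in A_j\setminus S$ we have

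$$\varphi_j(S\cup i)-\varphi_j(S)=w_i\big(2r-|S\cap[i-1]|\big)-\sum_{l\in S,\ l>i}w_l+2\sum_{l\in A_{j+1},\ l>i}s_l(S\cup i)u_l.\tag{2}$$

The segments are tight if and only if $h_j=\varphi_j(\emptyset)$ and $u_i=\varphi_j(P_i\cup i)-\varphi_j(P_i)$ for $i\in A_j\cap[k]$. By (2), these equations determine $u_k,u_{k-1},\dots,u_1$ in turn, and then $h$.

We have $\sum_{l>i}w_l\le w_i/(15r)$. If $0\le u_l\le3rw_l$ for all $l>i$, then $\sum_{l>i}u_l\le w_i/5$. The last two terms of (2) then add up to less than $w_i/2$ in absolute value, so (2) lies strictly between $0$ and $3rw_i$. Downward induction gives the bounds on $u$, and these give the bound on $h$. It also follows that $\varphi_j$ is strictly increasing.

If an element of $A_j$ smaller than $i$ is added to $S$, the first term of (2) falls by $w_i$. The second term does not change, and the third changes by at most $4w_i/5$. Hence all second differences of $\varphi_j$ are negative, that is, $\varphi_j$ is strictly submodular. We finish as in Shapley (1971). For $S\subseteq A_j\cap[k]$,

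$$u(S)\le\sum_{i\in S}\big[\varphi_j((P_i\cap S)\cup i)-\varphi_j(P_i\cap S)\big]=\varphi_j(S)-h_j.$$

Equality requires $P_i\subseteq S$ for all $i\in S$, which means that $S$ is a segment. If $S\not\subseteq[k]$, then $h_j+u(S)\le\varphi_j(S\cap[k])<\varphi_j(S)$. □

So every complete ordering gives a nondegenerate vertex of $Q$. Interchanging two neighbors in one class changes exactly one segment, and therefore leads to an adjacent vertex.

We now maximize $u_1$. For a complete ordering, define *weights* by $\alpha_1=1$ and

$$\alpha_k=2\sum_{i\in A_j,\ i<k}s_k(P_i\cup i)\,\alpha_i\qquad(k\in A_{j+1},\ k\ge2).\tag{3}$$

Let $\pi_j(1),\dots,\pi_j(r)$ be the elements of $A_j$ in their order, and let $S_{j,a}$ be the segment of size $a$. Put

$$\lambda_{j,a}=\alpha_{\pi_j(a)}-\alpha_{\pi_j(a+1)}\qquad(0\le a\le r),$$

where $\alpha_{\pi_j(0)}=\alpha_{\pi_j(r+1)}=0$. Finally, let $\nu_k$ be the number of elements of the class of $k$ that are smaller than $k$ and come after $k$.

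LEMMA 2. *The identity $u_1=\sum_{j,a}\lambda_{j,a}\,\ell_{j,S_{j,a}}(h,u)$ holds for all $(h,u)$. The sign of $\alpha_k$ is $(-1)^{\nu_1+\dots+\nu_{k-1}}$, and $1.8\le|\alpha_k/\alpha_{k-1}|\le2.2$ for $k\ge2$.*

PROOF. On the right-hand side, the coefficient of $h_j$ is $\sum_a\lambda_{j,a}=0$. Let $k\in A_{j+1}$. Class $j+1$ contributes $\alpha_k$ to the coefficient of $u_k$. By partial summation, class $j$ contributes

$$-\sum_a\lambda_{j,a}s_k(S_{j,a})=-\sum_{i\in A_j}\alpha_i\big[s_k(P_i\cup i)-s_k(P_i)\big].$$

By (3) this is $-\alpha_k$ for $k\ge2$, and it is $0$ for $k=1$. This proves the identity.

The term $i=k-1$ of (3) equals $2(-1)^{\nu_{k-1}}\alpha_{k-1}$. The other terms belong to $i=k-1-K,\ k-1-2K,\dots$. Since $1.8^6>11$, induction bounds their sum in absolute value by $2|\alpha_{k-1}|(11^{-1}+11^{-2}+\cdots)=|\alpha_{k-1}|/5$. The remaining statements follow. □

For $0<a<r$, interchanging $\pi_j(a)$ and $\pi_j(a+1)$ releases the segment $S_{j,a}$. Along this edge $u_1$ grows by $-\lambda_{j,a}$ per unit of slack. We call $-\lambda_{j,a}$ the *rate* of the interchange.

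LEMMA 3. *Start with every class in increasing order, and perform an interchange of largest rate as long as this rate is positive. Then each choice is unique, and exactly $(r!)^K-1$ interchanges are made.*

PROOF. Let $k$ *face* the front of its class if $\alpha_k>0$, and the back otherwise. If $i<k$ are neighbors, then $|\alpha_i|\le|\alpha_k|/11$. So their interchange has a positive rate exactly if $k$ faces $i$. In this case we call $k$ *mobile*, and the rate lies between $\frac{10}{11}|\alpha_k|$ and $\frac{12}{11}|\alpha_k|$. By Lemma 2, the largest rate is unique and belongs to the largest mobile element.

The class of $k$ contains $r_k=\lfloor(k-1)/K\rfloor$ smaller elements. Let $\delta_k$ be the number of these on the side that $k$ does not face. Thus $\delta_k=\nu_k$ if $\alpha_k>0$, and $\delta_k=r_k-\nu_k$ otherwise. At the start all $\delta_k$ are zero. If $\delta_k=r_k$, then $k$ is not mobile.

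Let $k$ be the largest element with $\delta_k<r_k$. Every $l>k$ stands before all or after all smaller elements of its class, so it does not separate two of them. There is a smaller element on the side that $k$ faces, and therefore the neighbor of $k$ on that side is smaller than $k$. Hence $k$ is the largest mobile element.

The interchange alters $\nu_k$ by one and no other $\nu_l$. By Lemma 2, exactly the elements $l>k$ turn around. So $\delta_k$ increases by one, $\delta_l$ drops from $r_l$ to $0$ for $l>k$, and $\delta_l$ is unchanged for $l<k$. This is one step of a counter with digits $0\le\delta_k\le r_k$. The counter has $\prod_k(r_k+1)=(r!)^K$ states. □

Moving the largest mobile element is the rule by which the method of Johnson (1963) and Trotter (1962) lists permutations. Here it is applied to $K$ interleaved permutations, and the signs $s_k$ turn it into Dantzig's rule.

**4. The transformation into a game.** We first show that the algorithm can be made to install a system of equations and then to solve a program of our choice.

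DEFINITION. A *frame* consists of sets $B_1,\dots,B_q\subseteq N'$ and a strictly positive vector $x^\circ\in\mathbb R^N$ such that the vectors $e_{B_j}$ are linearly independent, $2\le|B_j|\le n-2$, and $x^\circ_{i'}>2\sum_jx^\circ(B_j)$. We put $V=x^\circ(N)$, $C_j=x^\circ(B_j)$ and

$$\Pi_j=\{x\ge0\mid x(N)=V,\ x(B_l)=C_l\text{ for }l\le j\}.$$

LEMMA 4. *Let a frame be given. Let $\mathcal T$ be a nonempty collection of coalitions $S$ such that $|S|\ge2$ and $x(S)$ is not constant on $\Pi_q$, and let $\beta_S$ $(S\in\mathcal T)$ be real numbers. There is a game on which every terminating run has the following properties.*

(a) *Loop $j\le q$ minimizes $|x(B_j)-C_j|$ on $\Pi_{j-1}$ and adds the equation $x(B_j)=C_j$ to $\Lambda$. After this loop all nonbasic variables are payoffs. The gains and the possible pivots in these loops depend only on the frame.*

(b) *In loop $j\le q$ the variable $x_{i'}$ stays positive, and no payoff of a player outside $B_1\cup\dots\cup B_j$ enters the basis.*

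(c) *Loop $q+1$ is the simplex method for the program*

$$\text{maximize }\tau\quad\text{subject to}\quad x\in\Pi_q,\quad \tau\le x(S)-\beta_S\quad(S\in\mathcal T).$$

*Here $\tau-t$ is constant and the $z_S$ are the slack variables.*

PROOF. Let $W=V+1+\max|\beta_S|$ and $W_j=3(q+1-j)W$. Define $v(N)=V$ and

$$v(B_j)=C_j+W_j,\qquad v(N\setminus B_j)=V-C_j+W_j,\qquad v(S)=W+\beta_S\quad(S\in\mathcal T).$$

These coalitions are distinct and none is a singleton. All other coalitions get the value $0$.

At every imputation, the excesses of $B_j$ and $N\setminus B_j$ lie in $(W_j-W,W_j+W)$. Those of the members of $\mathcal T$ lie in $(0,2W)$, and all others are at most $0$. These ranges are disjoint. At a feasible point, therefore, $z_S$ can vanish only if $S$ belongs to the highest range still represented in $\mathcal S$. All other $z_S$ are positive and take no part in a pivot.

(a) Assume the statement for the loops before loop $j$. Then only $B_j$ and $N\setminus B_j$ take part in loop $j$, with

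$$z_{B_j}=c-t-W_j+(x(B_j)-C_j),\qquad z_{N\setminus B_j}=c-t-W_j-(x(B_j)-C_j).$$

Apart from a shift of $t$, this program depends only on the frame. It minimizes $|x(B_j)-C_j|$, so $x^\circ$ is optimal. As $x^\circ$ is strictly positive, no payoff has a negative gain at the end. The final $t$-row therefore has the form $t=\hat t-\mu z_{B_j}-\mu'z_{N\setminus B_j}$. Since $t$ and $x(B_j)$ vary independently on $\Lambda\times\mathbb R$, we get $\mu=\mu'=\frac12$. So both variables are nonbasic and are removed, which adds exactly the equation $x(B_j)=C_j$. The later pairs and the members of $\mathcal T$ have nonconstant excess on $\Pi_j$ and remain in $\mathcal S$.

(b) While $x_{i'}$ is basic, a nonbasic payoff outside $B_1\cup\dots\cup B_j$ has gain zero. Indeed, a transfer from $i'$ to that player, with $t$ fixed, affects no equation and no other nonbasic variable. By induction, loop $j$ starts with $x(B_j)\le\sum_{l<j}C_l$. During the loop $|x(B_j)-C_j|$ does not increase. Hence $x(N')\le\sum_{l<j}C_l+x(B_j)\le2\sum_{l\le j}C_l<V$, and $x_{i'}$ stays positive.

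(c) Only the members of $\mathcal T$ take part in loop $q+1$. With $\tau=t-c+W$ we have $z_S=x(S)-\beta_S-\tau$. □

The weights of §3 grow exponentially. To keep them from disturbing the other constraints, we shall multiply the objective $u_1$ by an exponentially small number, and we can afford only $\mathcal O(n/\log n)$ players to produce it. Sufficiently ill-conditioned $0/1$ systems are known from Håstad (1994) and, in sharp form, from Alon and Vu (1997). The following weaker version has a short proof.

LEMMA 5. *Let $p$ be a prime, $\eta=p^{1-p^2}$, and let $\Gamma$ be a set of $2p^2+2$ players. There are $2p^2+1$ sets $B\subseteq\Gamma$, each with at least two members, such that the solutions of the equations $d(B)=0$ form a line. This line contains a vector $d$ with $|d_i|\le2$ for all $i$ that has $1,-1,\eta$ and $-\eta$ among its coordinates.*

PROOF. Identify $2p^2$ of the players with the points of the plane $\mathbb F_p^2$ and its nonvertical lines $L_1,\dots,L_{p^2}$. For each point $y$ take the equation $d_y+\sum_{L\ni y}d_L=0$. Let $X_i$ be the set of nonvertical lines that meet $L_i$ in exactly one point. Summing over the points of $L_i$ gives

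$$\sum_{y\in L_i}d_y+\sum_{L\in X_i}d_L=-p\,d_{L_i}.$$

For each $i<p^2$ take the set that consists of the points of $L_i$ and the lines in the symmetric difference $X_i\,\triangle\,\{L_{i+1}\}$. Given the first equations, its equation says that $d_{L_{i+1}}=\pm p\,d_{L_i}$, with a fixed sign. Finally, pair one of the two remaining players with $L_1$ and the other with $L_{p^2}$. There is exactly one solution with $d_{L_{p^2}}=1$. It has $|d_{L_i}|=p^{i-p^2}$, and the assertions follow. □

As the solutions form a line, the $2p^2+1$ indicator vectors are linearly independent.

**5. The number of pivots.** We begin with the upper bound. The proof adapts the volume argument that bounds the number of facets of a $0/1$-polytope (see Kortenkamp et al. (1997)) and the number of extreme points of a core (Derks and Kuipers (2002)).

THEOREM 1. *With the lexicographic ratio test and any choice of entering variables of positive gain, the algorithm makes at most $(n-1)(n+1)!$ pivots.*

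PROOF. Consider one loop. The perturbation only shifts the sign constraints, and in the perturbed program every pivot strictly increases $t$. In the coordinates $(x,-t)$, the variables $z_S$ and $x_i$ have the gradients $(e_S,1)$ and $(e_i,0)$. Choose linearly independent equations $x(B)=\text{constant}$ that define $\Lambda$.

After each pivot, the gradients of the nonbasic variables and the vectors $(e_B,0)$ are $n+1$ linearly independent $0/1$ vectors. A strictly positive combination of them is a linear function whose only minimizer on the perturbed feasible set is the current point. So the cones spanned after different pivots have disjoint interiors. Together with the origin, the $n+1$ vectors span a simplex in $[0,1]^{n+1}$ of volume at least $1/(n+1)!$. Hence each of the at most $n-1$ loops has at most $(n+1)!$ pivots. □

THEOREM 2. *There is a constant $\gamma>0$ with the following property. For every large $n$, every choice of $i'$ and every fixed order of the columns, there is an $n$-person game on which the algorithm with Dantzig's rule makes at least $(\gamma n/\ln n)^n$ pivots, however ties in the ratio test are treated. The values of the game are integers with $\mathcal O(n\log n)$ bits.*

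The main obstacle is that (1) contains both $u_k$ and $-u_k$. Spending two players on each $k$ would halve the exponent. Instead, one extra player will supply the negatives of $K/2$ variables, no two of which occur in the same inequality. This is why we let $K$ grow.

*The players.* Let $K=2\lceil\ln n\rceil$ and let $p$ be a prime between $2\sqrt{n/\ln n}$ and $4\sqrt{n/\ln n}$. The number $\eta$ of Lemma 5 satisfies $\ln(1/\eta)\ge(2-o(1))n$, so $\eta\le3^{-n}$ for large $n$. We use §3 with

$$r=\Big\lfloor\frac{n-K-2p^2-5}{K+2}\Big\rfloor.$$

Cut $[m]$ into $r$ blocks of $K$ consecutive numbers, and split each block into its odd and its even members. This gives $2r$ *groups*. The set $N'$ consists of:

- a set $\Gamma$ as in Lemma 5;
- the players $k\in[m]$, whose payoffs we call $u_k$;
- a set $H$ of $K$ players, whose payoffs we call $g_j$;
- a *keeper* $i_G$ for each of $2r+2$ sets $G$, namely the groups, $H$, and $H'=H\cup\{k\in[m]\mid s_k(\emptyset)=-1\}$;
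- the remaining players, who are *idle*.

We assign these roles so that, in the given order of the columns, the keepers precede the players of $H\cup[m]$, and $u_1,\dots,u_m$ appear in this order.

*The frame.* The sets $B_1,\dots,B_q$ are the sets of Lemma 5, followed by the sets $G\cup\{i_G\}$. Their indicator vectors are independent. Select one player of $\Gamma$ with $d_i=1$ and one with $d_i=-1$, and call them the *end players*. Put $C=n4^nF$. We choose integers $x^\circ_i$ in $(C,2C)$ for the end players and in $(4C,5C)$ for the rest of $N'$, and we put $x^\circ_{i'}=10n^2C$.

We also require, for each $j$, that every point of $\Pi_j$ has at least $j$ nonzero coordinates in $N'$. This holds if $(C_1,\dots,C_j)$ is not a combination of fewer than $j$ columns of the matrix with rows $e_{B_1},\dots,e_{B_j}$. So it suffices that $(x_i^\circ)_{i\in N'}$ avoids at most $n2^n$ hyperplanes. That is possible, because each coordinate has $C-1>n2^n$ admissible values.

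On $\Pi_q$ the payoffs in $\Gamma$ have the form $x^\circ_i+\theta d_i$. The end players confine $\theta$ to an interval inside $(-2C,2C)$ of length more than $2C$. All other payoffs in $\Gamma$ are positive on this interval.

CLAIM 1. *After loop $q$, the nonbasic variables are $g$, $u_1,\dots,u_m$, the payoffs of the idle players, and the payoff of one end player. Which end player this is does not depend on $\mathcal T$ or $\beta$.*

PROOF. A tie in a ratio test of loop $j\le q$ would give a point of $\Pi_{j-1}$ with fewer than $j-1$ nonzero coordinates in $N'$, or a point of $\Pi_j$ with fewer than $j$. So there are no such ties, and $t$ strictly increases once it is basic. By Lemma 4(a), the frame determines all pivots of these loops.

By Lemma 4(b), the first $2p^2+1$ loops leave the payoffs in $N'\setminus\Gamma$ nonbasic. Counting shows that exactly one payoff in $\Gamma$ is then nonbasic, and it must be that of an end player.

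Consider the loop of $B=G\cup\{i_G\}$. By induction all payoffs in $B$ are nonbasic at its start. After the first pivot the $t$-row is $t=\text{constant}+x(B)-z_B$. All members of $B$ have gain $1$, so the keeper enters. Its payoff rises to $x^\circ(B)$, the variable $z_{N\setminus B}$ leaves, and the loop ends. □

*The program.* Let $u_0$ be the payoff of the end player of Claim 1. Some player of $\Gamma$ has the payoff $\text{constant}-\eta u_0$ on $\Pi_q$. We keep the notation $u=(u_1,\dots,u_m)$. Define

$$\Phi(h,u)=\sum_j\big(\ell_{j,\emptyset}+\ell_{j,A_j}\big)(h,u)=2\sum_jh_j-\sum_{k\in[m]}s_k(\emptyset)u_k.$$

Loop $q+1$ is to maximize $\tau$ on $\Pi_q$ subject to

$$\tau\le\Phi(g,u)+\eta u_0,\tag{4}$$

$$\tau\le f(S)-\ell_{j,S}(g,u)\qquad(\text{all }j,\ S\subseteq A_j),\tag{5}$$

$$\tau\le F+u_1-u_0.\tag{6}$$

We denote the slack variables of (4), (5) and (6) by $z'$, $z_{j,S}$ and $z''$.

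CLAIM 2. *This program has the form required in Lemma 4.*

PROOF. We write each right-hand side as $\text{constant}-x(T)$ on $\Pi_q$, with $T\subseteq N'$. For $k$ in the group $G$, let $k^*=(G\setminus\{k\})\cup\{i_G\}$. Then $x(k^*)=\text{constant}-u_k$.

For (4), $T$ consists of $i_H$, $i_{H'}$, the players $k$ with $s_k(\emptyset)=1$, and the player with payoff $\text{constant}-\eta u_0$. For (6), it consists of $1^*$ and the player with payoff $u_0$.

For (5), take the player with payoff $g_j$ and the set $S$. For each $k\in A_{j+1}$, add $\{k\}$ if $s_k(S)=-1$ and $k^*$ if $s_k(S)=1$. These parts are disjoint. Indeed, different elements of $A_{j+1}$ lie in different blocks, and since $K$ is even their groups do not meet $A_j$.

Now let $\mathcal T$ consist of the complements $N\setminus T$, and use $x(N\setminus T)=V-x(T)$. The right-hand sides have distinct nonzero linear parts. So these coalitions are distinct, and their payoffs are not constant on $\Pi_q$. Each contains $i'$ and all but at most one player of $\Gamma$. □

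Lemma 4 now supplies the game. The idle players do not occur in (4)–(6) and will have gain zero throughout, so we keep their payoffs at zero and ignore them. Put $h_j=g_j+\tau$. Then (5) says that $(h,u)\in Q$, and (4) becomes

$$(2K+1)\tau=\Phi(h,u)+\eta u_0-z'.\tag{7}$$

CLAIM 3. *Let $(h,u)$ be the point that Lemma 1 assigns to an ordering of depth $k$. Put $z'=0$, and put one of $u_0$ and $z''$ equal to zero. This determines a feasible point. The only other variables that vanish there are $u_{k+1},\dots,u_m$ and the slacks $z_{j,S}$ of the segments.*

PROOF. Let $\eta'=0$ if we put $u_0=0$, and $\eta'=\eta$ if we put $z''=0$. By (6) and (7),

$$(2K+1+\eta')(F-\tau)=F-\big(\Phi(h,u)-2KF\big)-\eta'u_1.$$

Lemma 1 gives $|\Phi(h,u)-2KF|\le3U$ and $0\le u_1\le U$. As $F=(2K+7)U$, we obtain $U<F-\tau<F-U$. Therefore the numbers $g_j=(h_j-F)+(F-\tau)$ and $u_0+z''=u_1+(F-\tau)$ lie strictly between $0$ and $F$.

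By the choice of $C$, the keepers have positive payoffs, and so do all players of $\Gamma$ except possibly the one with payoff $u_0$. Also $x(N')\le\sum_jC_j<V$, so $x_{i'}>0$. Lemma 1 covers the variables $u_k$ and $z_{j,S}$. □

PROOF OF THEOREM 2. We follow loop $q+1$, using the observation at the end of §2. The loop starts with $g=0$, $u=0$ and $u_0=0$. The right-hand side of (4) is then $0$, and the other right-hand sides are at least $F$. So the first pivot makes $z'$ nonbasic.

*Step 1: the variables $g_j$ enter.* Suppose that $g_j$ has replaced $z_{j,\emptyset}$ in the basis for the classes $j$ in a set $J$. The corresponding point has $u=0$, $\tau=2|J|F/(2|J|+1)<F$, and $g_j=F-\tau$ for $j\in J$. Since $f(S)>F$ for $S\ne\emptyset$, all basic variables are positive. The $t$-row is given by

$$(2|J|+1)\tau=\text{constant}+2\sum_{j\notin J}g_j+\sum_{k\in[m]}\pm u_k+\eta u_0-z'-2\sum_{j\in J}z_{j,\emptyset}.$$

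So Dantzig's rule chooses some $g_j$ with $j\notin J$, and $j$ joins $J$. After $K$ pivots we are at the point of Claim 3 with depth $0$ and $u_0=0$.

*Step 2: the variables $u_1,\dots,u_m,u_0$ enter.* Suppose we are at the point of Claim 3 that belongs to the increasing ordering of depth $k$, with $u_0=0$. We have $s_l([k])=1$ for $l\le k+1$, and hence

$$\Phi=\sum_j\big(\ell_{j,\emptyset}+\ell_{j,A_j\cap[k]}\big)+\sum_{l>k}s_l([k])\,u_l.$$

By (7), the $t$-row is given by

$$(2K+1)\tau=\text{constant}+\sum_{l>k}s_l([k])\,u_l+\eta u_0-z'-\sum_j\big(z_{j,\emptyset}+z_{j,A_j\cap[k]}\big).$$

If $k<m$, then $u_{k+1}$ is the first column of largest gain. By Claim 3, the pivot leads to the increasing ordering of depth $k+1$. If $k=m$, only $u_0$ has a positive gain. It enters and, again by Claim 3, $z''$ leaves.

*Step 3: the long path.* At the point of a complete ordering with $z''=0$, equations (6) and (7) and Lemma 2 give

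$$(2K+1+\eta)\tau=\text{constant}-z'-\eta z''-\sum_j\big(z_{j,\emptyset}+z_{j,A_j}\big)-\eta\sum_{j,a}\lambda_{j,a}\,z_{j,S_{j,a}}.$$

We have $|\lambda_{j,0}|,|\lambda_{j,r}|\le2.2^m<1/\eta$. So $z'$, $z''$, $z_{j,\emptyset}$ and $z_{j,A_j}$ have negative gains. The gains of the other slacks are the rates of §3, multiplied by a common positive factor. By Claim 3, the pivot in which such a slack enters performs the corresponding interchange. Lemma 3 now shows that Dantzig's rule makes $(r!)^K-1$ further pivots. No ratio test up to this point has a tie.

For large $n$ we have $r\ge n/(3\ln n)$ and $n-m=\mathcal O(n/\ln n)$. Thus $n^{n-m}=e^{\mathcal O(n)}$, and the number of pivots is at least

$$(r!)^K\ge(r/e)^m\ge(r/e)^n\,n^{-(n-m)}\ge(\gamma n/\ln n)^n.$$

All values of the game are integer multiples of $\eta$ and have size $n^{\mathcal O(n)}$, and $1/\eta=2^{\mathcal O(n)}$. Multiplying the game by $1/\eta$ changes no pivot and gives integers with $\mathcal O(n\log n)$ bits. □

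Another rule might avoid this path. The next theorem shows that no rule can bring the worst case much below the number of coalitions. Like the exponential shadow of Kortenkamp et al. (1997), its proof arranges subset sums along a parabola.

THEOREM 3. *For every $n\ge11$ and every choice of $i'$ there is an $n$-person game on which every run of the algorithm makes more than $2^n/(44n)$ pivots.*

PROOF. Let $b=\lceil\log_2n\rceil+1$ and $k=n-b-2$. Let $N'$ consist of players $0,1,\dots,k$, divided into $b$ nonempty groups by their residues modulo $b$, and one keeper $i_G$ for each group $G$. Take a frame with the sets $G\cup\{i_G\}$ and, for $1\le i\le k$, the sets

$$\{l<i\mid l\not\equiv i \bmod b\}\cup(G\setminus\{i\})\cup\{i_G\},$$

where $G$ is the group of $i$. Together with $d(N)=0$, the equations $d(B)=0$ for these $q=n-2$ sets say that

$$d_{i'}=0,\qquad d_{i_G}=-d(G),\qquad d_i=\sum_{l<i,\ l\not\equiv i}d_l\quad(1\le i\le k).$$

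They have exactly one solution with $d_0=1$. Hence the indicator vectors are independent, and $\Pi_q$ is a line segment $\{x^\circ+\theta d\mid\theta_-\le\theta\le\theta_+\}$ with $\theta_-<0<\theta_+$.

Let $D_i=d_0+\dots+d_i$, with $D_i=0$ for $i<0$. For $i\ge1$ we have $D_i\ge2D_{i-1}-D_{i-b}$. The number $\rho=2-2^{2-b}$ satisfies $\rho^{b-1}\ge2^{b-2}$, by Bernoulli's inequality. Induction gives $D_i\ge(2-\rho^{1-b})D_{i-1}\ge\rho D_{i-1}$. Therefore

$$D:=D_k\ge2^k(1-1/n)^{k}\ge2^k/e>2^n/(44n).$$

The $d_i$ are integers with $1\le d_i\le D_{i-1}$ for $i\ge 1$. So each $a\in[D]$ equals $d(S_a)$ for some $S_a\subseteq\{0,\dots,k\}$. The payoffs of the coalitions $S_a\cup\{i'\}$ and $N'\setminus S_a$ have the slopes $a$ and $-a$ in $\theta$. By Lemma 4 we can let loop $q+1$ maximize $\tau$ subject to

$$\tau\le a\theta+\delta a^2\qquad(a=\pm1,\dots,\pm D),$$

where $\delta>0$ and $2\delta D<\min(|\theta_-|,\theta_+)$. At $\theta=-2\delta a$, line $a$ lies strictly below all the others. So the upper boundary of the feasible polygon has $D$ edges on either side of the optimum. The loop starts at $\theta_-$ or $\theta_+$, and each pivot traverses at most one edge. □

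**6. An example of the long path.** Take $K=6$ and $r=3$ in §3, so that $A_5=\{5,11,17\}$ and $A_6=\{6,12,18\}$. While the first four classes remain in increasing order, (3) gives

$$\alpha_5=16,\quad\alpha_6=32,\quad\alpha_{11}=960,\quad\alpha_{12}=1888,\quad\alpha_{17}=55456.$$

The path starts as follows.

| order of $A_5$ | order of $A_6$ | $\alpha_{18}$ | next interchange | rate |
|---|---|---:|---|---:|
| 5, 11, 17 | 6, 12, 18 | 109024 | 12 and 18 | 107136 |
| 5, 11, 17 | 6, 18, 12 | 109024 | 6 and 18 | 108992 |
| 5, 11, 17 | 18, 6, 12 | 109024 | 11 and 17 | 54496 |
| 5, 17, 11 | 18, 6, 12 | −108960 | 18 and 6 | 108992 |
| 5, 17, 11 | 6, 18, 12 | −108960 | 18 and 12 | 110848 |
| 5, 17, 11 | 6, 12, 18 | −108960 | 5 and 17 | 55440 |
| 17, 5, 11 | 6, 12, 18 | 112800 | 12 and 18 | 110912 |

Each single move of 17 reverses the sign of $\alpha_{18}$, and 18 crosses its whole class before 17 moves again. The full path has $(3!)^6=46656$ vertices.

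**7. Final comments.**

*Other linear programs.* Consider polyhedra $\{x\in\mathbb R^d\mid Ax\le b\}$ with arbitrary $b$ and any number of rows. If the entries of $A$ are restricted to $-1,0,1$, the longest strictly monotone edge path has $(\Theta(d))^d$ vertices. The lower bound follows from Lemmas 1–3 with $K=6$, after adding at most five sign-constrained dummy variables. The volume argument of Theorem 1, applied in $[-1,1]^d$, gives the upper bound $2^dd!$.

If the entries are restricted to $0$ and $1$, the maximum is $(d!)^{1-o(1)}$. The volume argument gives at most $d!$ vertices. Conversely, in the coordinates $(-x,\tau)$ the feasible set of the program (4)–(6) is a face of a polyhedron in $\mathbb R^{n+1}$ with a $0/1$ matrix.

*What remains open.* Theorems 1 and 2 differ by a factor $(\mathcal O(\log n))^n$, whose logarithm comes from eliminating the coefficients $-1$. We do not know whether it can be removed. Nor do we know whether the best pivot rule comes close to the bound of Theorem 3. Finally, our games satisfy $v(B_j)+v(N\setminus B_j)>v(N)$. The lower bounds therefore say nothing about superadditive games, games with a nonempty core, or the random games tested by Potters et al.
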